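# The size of matching clusters in the Hellinger distance matching model

Claude

*Autonomous unpublished manuscript*

**Abstract** The links of an optimal Hellinger distance matching (a Gaussian Hellinger–Kantorovich plan) split two point-sets into connected clusters. We ask how large these clusters are. For any two finite weighted point-sets and any kernel scale $\sigma$, we prove that the covariance of a cluster is exactly $\sigma^2\mathbf I/8$ on average over all translations, when each cluster is weighted by its contribution to the similarity. At a locally optimal translation the weighted mean is at most $\sigma^2\mathbf I/8$. A second identity relates the spread of the clusters over all kernel scales to the Rényi entropies of the two sets. For two independent stationary point processes of finite intensity, optimal stationary matchings have no infinite cluster, in any dimension and at any kernel scale.

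**Keywords** Hellinger distance · Unbalanced optimal transport · Point set registration · Percolation

## 1 Introduction

Methods for registering two point-sets $X,Y\subset\mathbb R^N$ differ in how they link the points. The kernel correlation (KC) method [17] links every pair, with a Gaussian weight of scale $\sigma$. The Hellinger distance (HD) method of Chen [5] multiplies these weights by square roots of two correspondence matrices and optimizes the matrices. The resulting similarity is, up to normalization, the cross term of the squared Gaussian Hellinger–Kantorovich distance of unbalanced optimal transport [6,15].

In [5], Chen observed that the optimal links generically form a forest. Sets of $n_1$ and $n_2$ points then have at most $n_1+n_2-1$ links. This count does not say whether the forest is one tree or many. The distinction matters, because the points of a tree share their weights and respond together to a perturbation. We call the connected components *matching clusters* and ask how far they extend.

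Earlier work describes individual links and two extreme cases. If the points pair off as mutual nearest neighbors, every cluster is a single link [5]; see also [2]. In [1], Auricchio et al. bound the masses of links, and under suitable conditions their lengths, for general marginal penalties. At the other extreme, Caracciolo, Sicuro and Sportiello [4] show that balanced transport between $n+1$ and $n$ generic points is supported on a spanning tree. Infinite clusters have been studied in related models. They are absent from the Poisson lilypond model [7,12], but long-range dependence can occur in load balancing on infinite networks [13]. We know of no earlier estimate for the extent of the clusters of an unbalanced plan.

For the HD model the question has an exact answer. All averages below are weighted by similarity.

- (i) For all finite $X,Y$, the mean covariance of a cluster over all translations is $\sigma^2\mathbf I/8$. It does not depend on the number, positions or weights of the points. At a local maximizer of the similarity, the mean over clusters is at most this value (Theorem 1).
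- (ii) The spread of the link midpoints within clusters, suitably integrated over all kernel scales, equals $\frac12\log(n_1n_2)$ for unit weights (Theorem 2).
- (iii) For sufficiently dense samples of two overlapping densities and $\sigma\to0$, the links become short compared with $\sigma$, but the clusters do not. Here it suffices to average the translation over a ball of radius $\epsilon\sigma$ (Theorem 3).
- (iv) For independent stationary point processes of finite intensity, all clusters are finite, and their mean covariance is at most $\sigma^2\mathbf I/8$ (Theorem 4). No mixing assumption is needed.

The main step identifies the Hessian of the similarity with the covariance of the clusters. Averaging a Hessian over a symmetry to get an exact variance is the idea behind statistical tilt symmetry in disordered systems [16]. Result (ii) is an analogue of the relation between mutual information and mean square error [11], and of its use to measure dimension [18].

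Section 2 defines the clusters. Section 3 proves (i), section 4 treats (ii) and (iii), and section 5 treats (iv). The longer derivations are in the appendix.

### 1.1 General notations

- $\mathbf I$: the identity matrix. $\mathrm{Tr}$: the trace. $v^{\otimes2}=vv^\top$.
- $\mathbf A\preceq\mathbf B$: the matrix $\mathbf B-\mathbf A$ is positive semi-definite.
- $\|\cdot\|$: the Euclidean norm, or the operator norm of a matrix.
- $\mathcal E$: expectation. Integrals with no stated domain are over $\mathbb R^N$.

## 2 Problem formulation

Let $X=\{x_i\}$ and $Y=\{y_j\}$ be finite nonempty sets. They carry positive weights $\mu_i^+,\mu_j^-$ with totals $m^+,m^-$. For a translation $t$, put $d_{ij}=x_i+t-y_j$ and $K_{ij}(t)=\exp(-\|d_{ij}\|^2/\sigma^2)$. The HD similarity is

$$E(t)=\max\sum_{i,j}\sqrt{\mu^+_{ij}\mu^-_{ij}}\,K_{ij}(t),\qquad \sum_j\mu^+_{ij}=\mu_i^+,\quad\sum_i\mu^-_{ij}=\mu^-_j,\tag{1}$$

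where the maximum is over nonnegative matrices. Replacing the constraints by $\le$ does not change it. We write $E_\sigma$ when the scale varies. We fix a Borel choice of maximizer for each $(t,\sigma)$, and our results hold for every such choice.

The *mass* of a pair is $w_{ij}=\sqrt{\mu^+_{ij}\mu^-_{ij}}K_{ij}(t)$, and a *link* is a pair of positive mass. A *cluster* $C$ is a connected component of the bipartite graph of links. Its mass $w(C)$ is the sum over its links, so $\sum_Cw(C)=E(t)$. We do not assume that clusters are trees.

To draw a *random point of $C$*, choose a link with probability $w_{ij}/w(C)$, and then choose one of its ends $x_i+t$, $y_j$ by a fair coin. Let $c_C$ and $\mathbf S_C$ be the mean and covariance of this point. If the two ends of the random link have means $\bar x,\bar y$ and covariances $\Sigma^+,\Sigma^-$, then

$$\mathbf S_C=\tfrac12(\Sigma^++\Sigma^-)+\tfrac14(\bar x-\bar y)^{\otimes2}.\tag{2}$$

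With the midpoints $z_{ij}=(x_i+t+y_j)/2$, define

$$\mathbf S(t)=\sum_Cw(C)\mathbf S_C,\qquad L(t)=\sum_{i,j}w_{ij}\|d_{ij}\|^2,\qquad R(t)=\sum_C\sum_{(i,j)\in C}w_{ij}\|z_{ij}-c_C\|^2.$$

Thus $L$ measures the length of links, and $R$ measures how far apart the links of one cluster lie. The ends of a link are $z_{ij}\pm d_{ij}/2$, so

$$\mathrm{Tr}\,\mathbf S=R+L/4.\tag{3}$$

Since $w_{ij}\le\sqrt{\mu_i^+\mu_j^-}K_{ij}$, the functions $E,\mathbf S,L,R$ all have Gaussian decay in $t$.

### 2.1 Properties of matching links

First, we use the duality of [5,15], whose short proof is recalled in A.1. Call positive numbers $a_i,b_j$ *feasible* if $a_ib_j\ge K_{ij}(t)^2$ for all $i,j$. For feasible numbers,

$$E(t)\le\tfrac12\Big(\sum_ia_i\mu_i^++\sum_jb_j\mu_j^-\Big).\tag{4}$$

Some feasible choice gives equality. For that choice, every maximizer satisfies

$$w_{ij}=a_i\mu_{ij}^+=b_j\mu_{ij}^-\ \text{ for all }i,j,\qquad a_ib_j=K_{ij}(t)^2\ \text{ on links}.\tag{5}$$

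In particular every point lies on a link.

Secondly, $K_{ij}(t+h)+K_{ij}(t-h)\ge2e^{-\|h\|^2/\sigma^2}K_{ij}(t)$. Using a maximizer at $t$ as a competitor at $t\pm h$ gives

$$E(t+h)+E(t-h)-2E(t)\ge-2E(t)\|h\|^2/\sigma^2.\tag{6}$$

Thirdly, $E$ has a locally Lipschitz gradient (see A.2).

**Example 1** No bound on cluster size in terms of $\sigma$ holds at every translation. Let $X=\{1,\dots,n\}$ and $Y=\{\frac12,\dots,n+\frac12\}$, with unit weights and $t=0$. Take $a_i=a$ and $b_j=b$, where $ab=e^{-1/(2\sigma^2)}$ and $na=(n+1)b$. Give the pairs $(i,i-\frac12)$ and $(i,i+\frac12)$ the masses $a(n+1-i)/(n+1)$ and $ai/(n+1)$. The row sums are $a$ and the column sums are $b$, so (5) defines a matching that attains (4). For every $\sigma$ it is a single path, with variance of order $n^2$.

## 3 Curvature analysis

### 3.1 Following the clusters under a translation

**Lemma 1** *Let $G$ be the link graph of a maximizer at $t_0$. There is a smooth function $\Phi_G$ on $\mathbb R^N$, determined by $G$, the weighted sets and $\sigma$, such that $E\ge\Phi_G$ near $t_0$ and $E(t_0)=\Phi_G(t_0)$. At $t_0$,*

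$$\nabla\Phi_G=-\frac2{\sigma^2}\sum_{i,j}w_{ij}d_{ij},\qquad \nabla^2\Phi_G=\frac{16}{\sigma^4}\Big(\mathbf S-\frac{\sigma^2}8E\,\mathbf I\Big).\tag{7}$$

*Proof* Take $a_i,b_j$ from (5) at $t_0$. For $t=t_0+h$, put

$$\alpha_i(t)=a_i\,e^{-(\|h\|^2+4h\cdot(x_i+t_0))/\sigma^2},\qquad \beta_j(t)=b_j\,e^{-(\|h\|^2-4h\cdot y_j)/\sigma^2}.\tag{8}$$

The ratio $\alpha_i\beta_j/K_{ij}(t)^2$ does not depend on $t$. Hence it equals $1$ on the links of $G$ for all $t$. Define

$$A_C=\sum_{i\in C}\alpha_i\mu_i^+,\qquad B_C=\sum_{j\in C}\beta_j\mu_j^-,\qquad\Phi_G=\sum_C\sqrt{A_CB_C}.$$

On a connected $C$, the equations $\alpha_i\beta_j=K_{ij}(t)^2$ determine $(\alpha,\beta)$ up to $(\kappa\alpha,\beta/\kappa)$. This leaves $A_CB_C$ unchanged, so $\Phi_G$ does not depend on $t_0$ or on the maximizer. By (5), $A_C=B_C=w(C)$ at $t_0$. Hence $\Phi_G(t_0)=E(t_0)$.

Next we build a matching of value $\Phi_G(t)$. Let $\kappa_C=\sqrt{B_C/A_C}$. The numbers $\kappa_C\alpha_i\mu_i^+$ for $i\in C$, and $\beta_j\mu_j^-/\kappa_C$ for $j\in C$, have the same total $\sqrt{A_CB_C}$. On a connected bipartite graph, any row and column sums with equal totals are realized by real values on the edges, depending linearly on the sums: solve along a spanning tree, starting from the leaves.

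We can therefore correct the masses $w_{ij}$ continuously in $t$, obtaining values $w_{ij}(t)$ on the links with these row and column sums. They stay positive near $t_0$. The matrices

$$\mu_{ij}^+=\frac{w_{ij}(t)}{\kappa_C\alpha_i},\qquad\mu^-_{ij}=\frac{\kappa_Cw_{ij}(t)}{\beta_j}$$

satisfy the constraints of (1) and have value $\sum w_{ij}(t)=\Phi_G(t)$.

Finally, apart from the factor $e^{-\|h\|^2/\sigma^2}$, the ratios $A_C/w(C)$ and $B_C/w(C)$ are moment generating functions of the two ends of a random link. Thus

$$\log\frac{\sqrt{A_CB_C}}{w(C)}=-\frac{2h\cdot(\bar x-\bar y)+\|h\|^2}{\sigma^2}+\frac4{\sigma^4}h^\top(\Sigma^++\Sigma^-)h+O(\|h\|^3).$$

Exponentiating and using (2),

$$\frac{\sqrt{A_CB_C}}{w(C)}=1-\frac{2h\cdot(\bar x-\bar y)}{\sigma^2}+\frac8{\sigma^4}h^\top\Big(\mathbf S_C-\frac{\sigma^2}8\mathbf I\Big)h+O(\|h\|^3).$$

Multiplying by $w(C)$ and summing over $C$ gives (7). □

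### 3.2 The covariance of a cluster

**Theorem 1** *Let $X,Y$ be finite weighted sets and let $\sigma>0$. For almost every $t$,*

$$\nabla^2E(t)=\frac{16}{\sigma^4}\sum_Cw(C)\Big(\mathbf S_C-\frac{\sigma^2}8\mathbf I\Big).\tag{9}$$

*Consequently*

$$\boxed{\ \frac{\int\sum_Cw(C)\,\mathbf S_C\,dt}{\int\sum_Cw(C)\,dt}=\frac{\sigma^2}8\,\mathbf I.\ }\tag{10}$$

*For every closed ball $\mathcal B$ of radius $r$,*

$$\Big\|\frac1{|\mathcal B|}\int_{\mathcal B}\Big(\mathbf S-\frac{\sigma^2}8E\,\mathbf I\Big)dt\Big\|\le\frac{N\sigma^2}{8r}\sup_{\partial\mathcal B}\sqrt{EL}.\tag{11}$$

*At every local maximizer $t$ of $E$, every optimal matching satisfies*

$$\mathbf S(t)\preceq\frac{\sigma^2}8E(t)\,\mathbf I.\tag{12}$$

*Proof* The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set [9]. Apply this to $E-\Phi_G$, and then to its partial derivatives. It follows that $\nabla^2E=\nabla^2\Phi_G$ almost everywhere on $\{E=\Phi_G\}$. There are finitely many graphs $G$, so Lemma 1 gives (9).

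Since $\Phi_G$ touches the differentiable function $E$ from below, their gradients agree at the point of contact. By (7) and Cauchy–Schwarz, $\|\nabla E\|\le2\sigma^{-2}\sqrt{EL}$ everywhere. Integrate (9) over $\mathcal B$ and apply the divergence theorem, with $|\partial\mathcal B|/|\mathcal B|=N/r$. This gives (11). Multiplying by $|\mathcal B|$ and letting $r\to\infty$ gives (10), by Gaussian decay.

A local maximizer of $E$ is also a local maximizer of $\Phi_G$. There $\nabla^2\Phi_G\preceq0$, which is (12). □

**Example 2** Let $X=\{0\}$ and $Y=\{-h,h\}$ on the line, with unit weights. Then $E(t)^2=2e^{-2(t^2+h^2)/\sigma^2}\cosh(4ht/\sigma^2)$. At $t=0$ there is one cluster, of variance $h^2/2$. For $h=\sigma/2$, the inequality $\log\cosh u\le u^2/2$ shows that $t=0$ is a global maximizer. So equality can hold in (12).

**Remark 1** Inequality (12) also holds at a locally optimal rigid, affine or thin-plate registration. These families are closed under translation, and translation does not change their regularity terms.

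It forces the matching of an extended shape to break up. Give each point half the mass of its links, and suppose that no closed ball of radius $\sqrt N\sigma/2$ carries more than a fraction $\theta$ of the total. By (12) and Markov's inequality, at least half the mass lies within $\sqrt N\sigma/2$ of the center of its own cluster. There are therefore at least $1/(2\theta)$ clusters. When the links form a forest, the bound $n_1+n_2-1$ on their number improves to $n_1+n_2-1/(2\theta)$.

## 4 Comparison between links and clusters

Put $\ell(\sigma)^2=\int L\,dt/\int E\,dt$ and $\rho(\sigma)^2=\int R\,dt/\int E\,dt$. By (3) and (10),

$$\ell^2+4\rho^2=N\sigma^2/2.\tag{13}$$

In the KC model, the corresponding mean square link length is the Gaussian moment $N\sigma^2/2$. So estimating correspondences shortens the links by exactly $4\rho^2$ in mean square. We now determine how the total in (13) is divided.

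### 4.1 Entropy analysis

Let $Q$ range over the half-open cubes of the grid $\sigma\mathbb Z^N$, and let $\mu^+(Q)$ be the weight of $X$ in $Q$. The Rényi entropies of order $1/2$, at resolution $\sigma$ and at full resolution, are

$$H_\sigma(X)=2\log\sum_Q\sqrt{\mu^+(Q)/m^+},\qquad H_0(X)=2\log\sum_i\sqrt{\mu_i^+/m^+}.$$

Define them for $Y$ in the same way.

**Theorem 2** *For all finite weighted sets $X,Y$,*

$$\int_0^\infty\frac{8\rho(s)^2}{s^2}\,\frac{ds}s=\frac{H_0(X)+H_0(Y)}2.\tag{14}$$

*For unit weights, the right side is $\frac12\log(n_1n_2)$. Moreover, for every $\sigma>0$,*

$$\Big|\int_\sigma^\infty\frac{8\rho(s)^2}{s^2}\,\frac{ds}s-\frac{H_\sigma(X)+H_\sigma(Y)}2\Big|\le3N.\tag{15}$$

The proof is in B.1.

Thus the clusters measure dimension. Define the dimension of $X$ between scales $\sigma_1<\sigma_2$ by

$$k_X=\frac{H_{\sigma_1}(X)-H_{\sigma_2}(X)}{\log(\sigma_2/\sigma_1)},$$

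and define $k_Y$ likewise. By (15), the average of $\rho^2/\sigma^2$ over $[\sigma_1,\sigma_2]$ with respect to $d\sigma/\sigma$ is $(k_X+k_Y)/16$. The error is at most $3N/(4\log(\sigma_2/\sigma_1))$. For planar contours, with $k_X=k_Y=1$ over a wide range of scales, the two terms of (13) are therefore nearly equal on average.

### 4.2 Densely sampled sets

For full-dimensional sets the clusters take the whole of (13), and a very small average over translations is enough.

**Theorem 3** *Let $X_n,Y_n$ have total weight one, and use kernel scales $\sigma_n\to0$. Suppose that their histograms, on grids of some side $\delta_n=o(\sigma_n)$, converge in $L^1$ to densities $f,g$. Fix $\epsilon>0$ and a translation $t_0$ with*

$$b_0:=\int\sqrt{f(x-t_0)g(x)}\,dx>0.$$

*Let $\mathcal B_n$ be the closed ball of radius $\epsilon\sigma_n$ about $t_0$. Then $E_n\to b_0$ and $L_n/\sigma_n^2\to0$ uniformly on $\mathcal B_n$, while*

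$$\frac{\int_{\mathcal B_n}\mathbf S_n\,dt}{\sigma_n^2\int_{\mathcal B_n}E_n\,dt}\to\frac18\mathbf I,\qquad \frac{\int_{\mathcal B_n}R_n\,dt}{\sigma_n^2\int_{\mathcal B_n}E_n\,dt}\to\frac N8.$$

The proof is in B.2. Suppose that $X_n,Y_n$ consist of $n$ independent samples from $f,g$, with equal weights. Then the histogram hypothesis holds almost surely whenever $n\sigma_n^N\to\infty$, because histograms are strongly $L^1$ consistent when $\delta_n\to0$ and $n\delta_n^N\to\infty$ [8, Chapter 3].

## 5 Stationary point-sets

Now let $(X,Y)$ be jointly stationary simple point processes in $\mathbb R^N$. They have unit weights and finite positive intensities $\lambda_X,\lambda_Y$.

A *stationary matching* is a pair of measurable functions $\mu^\pm(x,y;X,Y)\in[0,1]$, defined for $x\in X$ and $y\in Y$. They are unchanged by a common translation of all arguments, and almost surely $\sum_y\mu^+\le1$ and $\sum_x\mu^-\le1$. For an invariant function $F$ of pairs, write

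$$\langle F\rangle=\mathcal E\sum_{x\in X\cap[0,1)^N}\ \sum_{y\in Y}F(x,y).$$

With $w=\sqrt{\mu^+\mu^-}\exp(-\|x+t-y\|^2/\sigma^2)$, the similarity per unit volume is

$$e(t)=\sup\langle w\rangle,$$

taken over stationary matchings. Links and clusters are defined as before. Inside a bracket, $C$ denotes the cluster containing the link $(x,y)$.

**Theorem 4** *Let $N\ge1$ and $\sigma>0$. The supremum $e(t)$ is attained for every $t$.*

*(a) For Lebesgue almost every $t$, every optimal stationary matching almost surely has only finite clusters.*

*(b) The same is true at every local maximizer $t$ of $e$, and there*

$$\langle w\,\mathbf S_C\rangle\preceq\frac{\sigma^2}8\langle w\rangle\,\mathbf I.\tag{16}$$

*(c) If $X$ and $Y$ are independent, the conclusions of (b) hold at every $t$.*

The proof is in B.3 and B.4. In particular, for two independent Poisson processes the HD matching has no percolation transition, however large the intensities or the kernel scale.

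**Example 3** Let $X=Y=\mathbb Z+U$, with $U$ uniform on $[0,1)$. Then $e(t)=\exp(-\mathrm{dist}(t,\mathbb Z)^2/\sigma^2)$. At $t=\frac12$ it is optimal to split each weight equally between the two nearest neighbors, which gives an infinite path. So the exceptional set in (a) can be nonempty.

If the two lattices are shifted independently, the clusters are almost surely single links of variance at most $1/16$. So (16) can be strict.

## 6 Discussions and conclusion

Two limitations should be stated. First, our identities are averages over translations, and Example 1 shows that some averaging is necessary. Secondly, in infinite volume we prove only the inequality (16). We do not know whether it is an equality for independent Poisson processes, and we prove no moment bound beyond the second.

### 6.1 Conclusion

Almost everywhere, the curvature of the HD similarity compares the covariance of the matching clusters with $\sigma^2\mathbf I/8$. For finite sets, this makes their mean covariance over all translations the same for all data, and bounds it at every locally optimal registration. The same comparison rules out infinite clusters for independent stationary processes of finite intensity.

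## A Mathematical properties

### A.1 Duality

For feasible $a,b$,

$$\sqrt{\mu_{ij}^+\mu_{ij}^-}\,K_{ij}\le\sqrt{a_i\mu_{ij}^+\,b_j\mu_{ij}^-}\le\tfrac12(a_i\mu_{ij}^++b_j\mu^-_{ij}).$$

Summing gives (4). The right side of (4) has a minimizer, because upper bounds on feasible $a,b$ imply positive lower bounds.

The constraints are linear in $\log a,\log b$. Hence there are multipliers $w_{ij}\ge0$, supported where $a_ib_j=K_{ij}^2$, with row sums $a_i\mu_i^+$ and column sums $b_j\mu_j^-$. The matrices $w_{ij}/a_i$ and $w_{ij}/b_j$ attain (4). Every maximizer must then give equality in both displayed inequalities, which is (5).

### A.2 Regularity

The numbers (8) are feasible at $t_0+h$. Let $D$ bound all $\|x_i+t_0\|$ and $\|y_j\|$. Using (4) at $t_0\pm h$, and $\sum a_i\mu_i^+=\sum b_j\mu_j^-=E(t_0)$, we get

$$E(t_0+h)+E(t_0-h)\le2E(t_0)\cosh(4D\|h\|/\sigma^2).$$

Together with (6), this shows that the continuous function $E$ is locally semiconcave and semiconvex. Such a function has a locally Lipschitz gradient [3, Section 3.3].

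### A.3 Grid bounds

Let $Q,Q'$ range over the cubes of a grid of side $\delta$. Suppose $k\in\delta\mathbb Z^N$ and $\|t-k\|_\infty\le\delta/2$. For $x_i\in Q$ and $y_j\in Q+k$, take

$$\mu^+_{ij}=\frac{\mu_i^+\mu_j^-}{\mu^-(Q+k)},\qquad\mu^-_{ij}=\frac{\mu_i^+\mu_j^-}{\mu^+(Q)},$$

and take zero on all other pairs. The pairs used have $\|d_{ij}\|_\infty\le3\delta/2$. Therefore

$$E(t)\ge e^{-9N\delta^2/(4\sigma^2)}\sum_Q\sqrt{\mu^+(Q)\mu^-(Q+k)}.\tag{17}$$

In the other direction, Cauchy–Schwarz on each block $Q\times Q'$ gives

$$E(t)\le\sum_{Q,Q'}\sqrt{\mu^+(Q)\mu^-(Q')}\;e^{-\mathrm{dist}(t,\,Q'-Q)^2/\sigma^2}.\tag{18}$$

## B Proofs

### B.1 Proof of Theorem 2

Put $W(\sigma)=\int E_\sigma\,dt$ and

$$V(\sigma)=\frac{W(\sigma)}{(\pi\sigma^2)^{N/2}\sqrt{m^+m^-}}.$$

Using a maximizer at scale $\sigma$ as a competitor at scale $s$ gives

$$E_s(t)\ge\sum w_{ij}\,e^{(\sigma^{-2}-s^{-2})\|d_{ij}\|^2}\ge E_\sigma(t)+(\sigma^{-2}-s^{-2})L(t).\tag{19}$$

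So $W$ is a convex function of $\sigma^{-2}$, with subgradient $-\int L\,dt$. It is locally Lipschitz, and $W'/W=2\ell^2/\sigma^3$ almost everywhere. By (13),

$$(\log V)'=\frac{2\ell^2}{\sigma^3}-\frac N\sigma=-\frac{8\rho^2}{\sigma^3}\quad\text{almost everywhere}.$$

Product matrices and Cauchy–Schwarz give

$$\min_{i,j}K_{ij}\le E/\sqrt{m^+m^-}\le\max_{i,j}K_{ij}.$$

Substituting $t=\sigma u$, dominated convergence shows that $V(\sigma)\to1$ as $\sigma\to\infty$. Hence the integral in (15) equals $\log V(\sigma)$.

Now integrate (17) and (18) over $t$, with $\delta=\sigma$. The set $Q'-Q$ is a cube of side $2\sigma$, so the exponential in (18) has integral $(2+\sqrt\pi)^N\sigma^N$. We obtain

$$\pi^{-N/2}e^{-9N/4}\le V(\sigma)\,e^{-(H_\sigma(X)+H_\sigma(Y))/2}\le(1+2/\sqrt\pi)^N.$$

This implies (15).

It remains to let $\sigma\to0$. We have $E\le\sum\sqrt{\mu_i^+\mu_j^-}K_{ij}$. On the other hand, pairs with the same difference $\tau=y_j-x_i$ have no point in common. Matching them gives

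$$E(t)\ge e^{-\|t-\tau\|^2/\sigma^2}\sum_{y_j-x_i=\tau}\sqrt{\mu_i^+\mu_j^-}.$$

Integrate the upper bound over $\mathbb R^N$, and the lower bounds over fixed disjoint balls about the distinct $\tau$. Then $V(\sigma)\to e^{(H_0(X)+H_0(Y))/2}$, which proves (14). □

### B.2 Proof of Theorem 3

Let $t_n\to t_0$, and let $s_n$ be $\sigma_n$ or $\sqrt2\sigma_n$. We claim that the similarity of $X_n,Y_n$, at translation $t_n$ and scale $s_n$, tends to $b_0$.

Apply (17) with $\delta=\delta_n$. Its exponential factor tends to $1$. Its sum equals $\int\sqrt{f_n(x-k_n)g_n(x)}\,dx$, where $f_n,g_n$ are the histograms and $k_n\to t_0$. This tends to $b_0$, since $\sqrt{f_n}\to\sqrt f$ and $\sqrt{g_n}\to\sqrt g$ in $L^2$, and translation is continuous in $L^2$.

For the upper bound, let $\psi$ be bounded and $\Lambda$-Lipschitz, and put $\kappa_n=e^{\Lambda^2s_n^2/16}$. The numbers

$$a_i=\kappa_ne^{\psi(x_i+t_n)},\qquad b_j=\kappa_ne^{-\psi(y_j)}$$

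are feasible, because $\Lambda^2s^2/8-\Lambda r\ge-2r^2/s^2$ for all $r$. The weighted sets converge weakly to $f$ and $g$. By (4), the upper limit of the similarity is at most

$$\tfrac12\int\big(e^{\psi(x)}f(x-t_0)+e^{-\psi(x)}g(x)\big)\,dx.$$

The infimum over $\psi$ is $b_0$. To see this, approximate truncations of $\frac12\log(g/f(\cdot-t_0))$ boundedly and almost everywhere by Lipschitz functions. This proves the claim.

The sequence $t_n$ was arbitrary, so the convergence is uniform on $\mathcal B_n$. By (19),

$$L_n/\sigma_n^2\le2(E_{n,\sqrt2\sigma_n}-E_{n,\sigma_n}),$$

which tends to zero uniformly on $\mathcal B_n$. The remaining limits follow from (11), with $r=\epsilon\sigma_n$, and from (3). □

### B.3 Existence of optimal stationary matchings

We use the mass transport principle: in a stationary transport between point processes, the expected amount leaving the unit cube equals the expected amount entering it (see [14]). It gives $\langle\mu^+\rangle\le\lambda_X$ and $\langle\mu^-\rangle\le\lambda_Y$. Hence

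$$\langle\sqrt{\mu^+\mu^-}\rangle\le\lambda:=\sqrt{\lambda_X\lambda_Y}.$$

Fix $t$ and take a maximizing sequence. Its members are $[0,1]$-valued functions on the $\sigma$-finite measure space defined by $\langle\cdot\rangle$. Apply weak compactness and Mazur's lemma in $L^2$ of an equivalent probability measure. This gives convex combinations $\mu_n^\pm$ of tails of the sequence that converge almost everywhere. They are still maximizing, since $\sqrt{uv}$ is concave. The functions $\mu^\pm=\liminf\mu_n^\pm$ form a stationary matching by Fatou's lemma.

Pairs with $\|x+t-y\|>r$ contribute at most $\lambda e^{-r^2/\sigma^2}$ to any matching. For each $x$, let $F_n(x)$ be the sum of $w_n(x,y)$ over the finitely many remaining $y$. It converges almost everywhere.

By Cauchy–Schwarz, $F_n(x)^2\le\sum_y\mu_n^-(x,y)$. Thus $\mathcal E\sum_{x\in X\cap[0,1)^N}F_n(x)^2\le\lambda_Y$, and the $F_n$ are uniformly integrable. Letting $n\to\infty$ and then $r\to\infty$ shows that $\mu^\pm$ is optimal. □

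### B.4 Proof of finiteness

Fix $t$ and an optimal stationary matching. For a unit vector $v$, let

$$D_v(t)=\liminf_{s\to0}\frac{e(t+sv)+e(t-sv)-2e(t)}{s^2}.$$

We will use the following consequence of mass transport. If pairs are divided into finite groups in a stationary way, then $\langle F\rangle$, for $F\ge0$, depends only on the totals of $F$ over the groups.

*Step 1: cutting the matching into pieces.* Take an independent, uniformly shifted cubic grid. Brackets now also average over the grid. Divide the links into finite *pieces*. A link whose two points lie in different cells is a piece by itself. The other pieces are the connected components of the remaining links.

Give each point of a piece $P$ the weight that the matching spends on its links in $P$. These weights are $\sum_{y:(x,y)\in P}\mu^+(x,y)$ and $\sum_{x:(x,y)\in P}\mu^-(x,y)$. Let $E_P$ be the similarity (1) of this finite weighted pair of sets.

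For a given $h$, replace the matching on each piece by a maximizer for $E_P(t+h)$, chosen measurably and compatibly with translations. No point spends more than unit weight, and no pair is used by two pieces. Averaging the new matrices over the grid gives a stationary matching. By concavity, this averaging does not lower the value. Hence

$$e(t+h)\ge\Big\langle w\,\frac{E_P(t+h)}{w(P)}\Big\rangle,\tag{20}$$

where $P$ is the piece containing the link $(x,y)$.

We have $E_P(t)\ge w(P)$ and $e(t)=\langle w\rangle<\infty$. So (20) at $h=0$ forces $E_P(t)=w(P)$ almost surely. The original matching is therefore a maximizer for each piece, and $P$ is its only cluster.

Add (20) for $h=sv$ and $h=-sv$, subtract $2e(t)$, and divide by $s^2$. By (6), the integrand is at least $-2w/\sigma^2$. Fatou's lemma and Lemma 1 give

$$\langle w\,v^\top\mathbf S_Pv\rangle\le\frac{\sigma^2}8e(t)+\frac{\sigma^4}{16}D_v(t).\tag{21}$$

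The right side does not depend on the size of the cells.

*Step 2: infinite clusters have infinite mass.* An infinite cluster of finite mass has a finite, nonempty set of heaviest links. Let each of its points send one unit, shared equally, to the $X$-ends of these links. The expected amount leaving the unit cube is at most $\lambda_X+\lambda_Y$, while each recipient gets an infinite amount. By mass transport, such clusters almost surely do not exist.

*Step 3: letting the cells grow.* Suppose that $D_v(t)<\infty$ for the $N$ coordinate vectors. By (21), $\langle w\,\mathrm{Tr}\,\mathbf S_P\rangle\le M$ for some finite $M$ independent of the cell size.

Use grids of side $2^k$, and let $P_k$ be the piece containing a given link. A fixed finite set is cut by the $k$th grid with probability $O(2^{-k})$. By Borel–Cantelli, almost surely each link of the cluster $C$ belongs to $P_k$ for all large $k$. Thus $w(P_k)\to w(C)$, and $P_k=C$ eventually if $C$ is finite.

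Let $q_k(x,y)$ be the mean square distance from $x+t$ to a random point of $P_k$. Then

$$q_k=\|x+t-c_{P_k}\|^2+\mathrm{Tr}\,\mathbf S_{P_k}.$$

The $X$-ends carry half the probability of that random point. So the sum of $wq_k$ over a piece $P$ is at most $3w(P)\,\mathrm{Tr}\,\mathbf S_P$. Hence $\langle wq_k\rangle\le3M$.

Almost surely, the links with an end in any given bounded set have finite total mass. If $C$ is infinite, then $w(P_k)\to\infty$ by Step 2. The random point of $P_k$ then leaves every bounded set with probability tending to one, so $q_k\to\infty$. By Fatou's lemma, $\langle w\,1_{\{C\text{ infinite}\}}\rangle=0$. By stationarity, all clusters are almost surely finite.

A further use of Fatou's lemma shows that (21) holds with $C$ in place of $P$.

*Step 4: the three cases.* The function $e$ is Lipschitz, since the kernel is Lipschitz and $\langle\sqrt{\mu^+\mu^-}\rangle\le\lambda$. The argument for (6) applies to $e$, and $e\le\lambda$. So $e(t)+\lambda\|t\|^2/\sigma^2$ is convex. By Alexandrov's theorem [9], $D_v(t)$ is finite for all $v$ at almost every $t$. This proves (a).

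At a local maximizer, $D_v(t)\le0$ for all $v$. This proves (b).

If $X$ and $Y$ are independent, then $(X+t,Y)$ has the same law as $(X,Y)$. Thus $e$ is constant and every $t$ is a local maximizer. This proves (c). □

The use of convexity in a parameter to control infinite clusters has a precedent in [10].
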